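# Minimax Rates of Decentralized Markovian Stochastic Approximation: Dimension Can Replace the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-time bounds for Markovian stochastic approximation deteriorate with the horizon $h=1/(1-\rho)$, where $\rho$ is the contraction factor. For nonsmooth norms, known analyses give mean-square error of order $\tau h^3/T$ after $T$ steps with mixing time $\tau$. Communication-efficient distributed methods use order $h$ rounds. We improve both quantities under the assumptions of Wang and Zheng's decentralized theorem. For every norm on $\mathbb R^d$, the factor $\tau h^3$ becomes $(\tau+N)h^2\log N$, and $N+1$ network averages halve the error, where $N=O(\min\{h,d^2\log h\})$. Independent agents gain a linear speedup, and biased compression leaves the leading term unchanged. For the sup norm, $N=O(\min\{h,d\log h\})$, and information-theoretic lower bounds show that both the statistical term and the number of rounds are optimal up to logarithmic factors. The bounds concern samples and communication: when $N<h$, local computation is exponential in $d$.

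## 1 Introduction

Stochastic approximation (SA) finds the fixed point of an operator from noisy evaluations. In reinforcement learning (RL), the noise comes from a Markov chain, and the operator often contracts only in a nonsmooth norm. We study $n$ agents on a connected graph who solve

$$\mathcal H(x):=\frac1n\sum_{i=1}^n\mathcal H_i(x)=x,\qquad \mathcal H_i(x)=\mathbb E_{\xi\sim\mu_i}[\mathcal H_i(x,\xi)],\qquad x\in\mathbb R^d. \tag{1}$$

Here $\mu_i$ is the stationary law of the chain of agent $i$, and $\mathcal H$ is a $\rho$-contraction in a norm $\|\cdot\|_c$. Neighbors communicate once every $K$ steps.

[Wang and Zheng, 2024] introduced the DLMSA algorithm for this problem. With a tuned step size, their main theorem gives squared error $\widetilde O(\tau^2/T+K^2/(\delta T)^2)$, where $\delta$ is the spectral gap of the network. The horizon $h=1/(1-\rho)$ is absorbed in the constants.

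The horizon is often the largest parameter of the problem. In the sup norm, the corresponding single-agent bound is $\widetilde O(\tau h^3/T)$ [Chen *et al.*, 2021]. Later distributed methods need only polylogarithmically many rounds in the accuracy, but order $h$ in the horizon [Salgia and Chi, 2024; Maity *et al.*, 2026]. This leads to the following question.

*How many samples and communication rounds does problem (1) require when the contraction is weak?*

| Algorithm | Setting | Leading error term | Rounds for error $\epsilon$ |
|---|---|---|---|
| Markovian SA [Chen *et al.*, 2021] | one agent, sup norm | $\tau h^3/T$ | – |
| DLMSA [Wang and Zheng, 2024]† | any norm | $\tau^2/T$ | $1/(\delta\sqrt\epsilon)$ |
| VRDQ [Maity *et al.*, 2026] | Q-learning, one environment, i.i.d. data | $h^3/(nT)$ | $h/\delta$ |
| Theorem 1 | any norm | $\kappa(\tau+\min\{h,d^2\})h^2/(\nu T)$ | $D\min\{h,d^2\}$ |
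| Theorem 1 | sup norm | $(\tau+\min\{h,d\})h^2/(\nu T)$ | $D\min\{h,d\}$ |
| Lower bounds, Theorems 3–4 | sup norm | $(\tau+\min\{h,d\})h^2/(nT)$ | $\Delta\min\{h,d\}$ |

Table 1: Rates at unit noise level, without logarithmic factors. $D$ is the graph diameter, $\Delta$ is the largest distance between two quarters of the agents, and $\kappa\le d$ depends on the norm. We have $\nu=n$ for independent agents and $\nu=1$ otherwise. †Dependence on $h$ and the norm is not displayed.

### 1.1 Contributions

**Algorithms.** We propose decentralized voting Markovian SA (DVMSA) and a compressed version, C-DVMSA. Like DLMSA, they use one noisy evaluation per sample and send one vector per link in a round.

**Convergence Guarantees.** Two features of the bounds are, to our knowledge, new. The dimension caps one factor of $h$ in the error and the whole factor of $h$ in the communication cost. Also, the mixing time is added to this factor instead of multiplying it, which helps in every dimension. The lower bounds impose no linear-span or local-update structure on the algorithm.

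**Technical Challenges.** Elimination methods for contractions assume exact evaluations. With evaluation error $\eta$, a direct perturbation of their analysis shows only that some query lies within $O(h\eta)$ of the solution. Selecting a query by its residual certifies only $O(h^2\eta)$, which costs a factor $h^2$ in samples. We instead eliminate *pairs* of distant candidates, which gives accuracy $O(h\eta)$ in every norm. A second difficulty is that a sample cannot be reused at two points. Random signs let us cancel most of the correlated noise without such reuse.

**Application to Multi-Task RL.** For Q-learning in heterogeneous environments, the number of rounds is logarithmic in the discount horizon and in the inverse visitation probability.

### 1.2 Related Work

**Stochastic Approximation.** The cubic horizon dependence appears in [Chen *et al.*, 2021] and, for minibatch methods, in [Bravo and Contreras, 2024]. Recentering and related variance reduction improve it when each random operator can be evaluated at two points [Wainwright, 2019; Mou *et al.*, 2022]. We borrow recentering, although our oracle does not offer two evaluations. Randomizing inputs to remove correlated noise is classical [Granichin, 2004]. Markovian fixed-point problems in Banach spaces are also studied in [Kaya *et al.*, 2026] and in [arXiv:2612.15538]; we have not examined the full text of the latter.

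**Query Complexity of Contractions.** The closest algorithmic work concerns one agent with an exact oracle. [Chen, Li and Yannakakis, 2024] use balanced points to solve sup-norm contractions with a number of queries polynomial in $d$ and the logarithm of the accuracy. [Haslebacher *et al.*, 2025] extend this to $\ell_p$ norms through a centerpoint theorem. Our elimination routine builds on their approach. Its query point exists by the voting theorem of [Greenberg, 1979], which we reprove. Counting pairs of hypotheses is an idea from active learning [Dasgupta, 2005].

**Distributed RL and Lower Bounds.** [Zhu *et al.*, 2025] obtain a linear speedup for heterogeneous Markovian SA with a server in the Euclidean norm. [Salgia and Chi, 2024] show that order $h$ rounds are needed within a class of local-update Q-learning methods. Our lower bounds adapt hidden chains [Arjevani *et al.*, 2023], slowly mixing data [Nagaraj *et al.*, 2020], pointer chasing [Nisan and Wigderson, 1993; Yehudayoff, 2020], and the placement of data on distant agents [Scaman *et al.*, 2017].

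## 2 Preliminaries

### 2.1 Observation Model

At step $k=1,\dots,T$, agent $i$ chooses a point $x_{k,i}$ and observes

$$O_{k,i}=\mathcal H_i(x_{k,i},\xi_{k,i})+w_{k,i}, \tag{2}$$

where $\xi_{k,i}$ is the state of its chain and $w_{k,i}$ is additive noise. This is exactly the quantity used by a local step of DLMSA.

Throughout, $C$ and $c$ are positive universal constants, and $B(y,r)$ is a closed ball of $\|\cdot\|_c$.

### 2.2 Assumptions

**Assumption 1.** *There are $\rho\in(0,1)$, $A\ge1$ and $\sigma,r_0>0$ such that:*

1. *$\mathcal H$ is a $\rho$-contraction, and its fixed point satisfies $\|x_0-x_*\|_c\le r_0$;*
2. *$\|\mathcal H_i(x,\xi)-\mathcal H_i(y,\xi)\|_c\le A\|x-y\|_c$ for all $i,x,y,\xi$;*
3. *$\|\mathcal H_i(x_*,\xi)-x_*\|_c\le\sigma$ for all $i,\xi$.*

**Assumption 2.** *The graph is undirected and connected, with $n\ge2$ agents and diameter $D$. After every $K$ steps there is a round in which each agent may send one vector to each neighbor.*

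These conditions follow from those of [Wang and Zheng, 2024], who require every $\mathcal H_i$ to contract. If their mixing matrix has spectral gap $\delta$, the Chebyshev argument of [Chung *et al.*, 1994] gives $D=O(\delta^{-1/2}\log n)$.

Let $\kappa\ge1$ be such that all martingale differences with deterministic bounds $\|X_l\|_c\le a_l$ satisfy

$$\mathbb P\Big(\Big\|\sum_lX_l\Big\|_c>\sqrt{2\kappa L\sum\nolimits_la_l^2}\Big)\le2e^{-L}\qquad\text{for all }L>0. \tag{3}$$

In a Euclidean norm one may take $\kappa=1$ [Pinelis, 1994, Theorem 3.5]. By John's theorem, $\kappa=d$ therefore works for every norm. Azuma's inequality and a union bound give $\kappa=\log_2(2d)$ for the sup norm.

Finally, put $\beta=1/2$ for the sup norm and $\beta=1/(d+1)$ for any other norm. Define

$$N=\min\big\{\lceil h\rceil,\ \lceil2\beta^{-1}d\ln(33h)\rceil\big\}. \tag{4}$$

## 3 Decentralized Voting Markovian Stochastic Approximation

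### 3.1 DVMSA

The algorithm runs in epochs, each of which halves the radius of a ball containing $x_*$. All agents hold the same ball and run the same deterministic routine, Algorithm 1, on shared estimates of $\mathcal H$.

Given $B(y,r)$, call a pair $p=\{z,z'\}$ *far* if $\|z-z'\|_c>3r/8$, and set

$$f_p(x)=\max\{\|x-z\|_c,\|x-z'\|_c\}.$$

A *voting point* of a finite set $P$ of pairs is a point $x$ with the following property: for every $u\in\mathbb R^d$, at least $\beta|P|$ pairs satisfy $f_p(u)\ge f_p(x)$. Lemma 1 shows that such a point exists.

**Algorithm 1** Halve$(y,r)$

1. Set $\eta=r/(16h)$.
2. If $N=\lceil h\rceil$, set $x=y$ and repeat the following $N$ times, then return $x$.
   - Request an estimate $u$ of $\mathcal H(x)$ and set $x=u$.
   - If $x\notin B(y,2r)$, stop and return $y$.
3. Otherwise, let $Z\subset B(y,r)$ be an $\eta$-net of this ball with at most $(33h)^d$ points. While $Z$ contains a far pair:
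   - Let $x$ be a voting point of the far pairs of $Z$.
   - Request an estimate $u$ of $\mathcal H(x)$.
   - Keep only those $z\in Z$ with $\|u-z\|_c\le\rho\|x-z\|_c+3\eta$.
4. Return a point of $Z$, or $y$ if $Z$ is empty.

The net exists by the usual volume bound. All ties are broken by a fixed common rule.

The estimates come from two kinds of batches. Each batch is preceded by a waiting period in which agents query $y$ and discard the observations.

- In an *anchor batch*, agent $i$ queries $y$ and records $W_{k,i}=O_{k,i}-y$. The target is $\mathcal H(y)-y$.
- In a *difference batch at $x$*, agent $i$ draws a fresh fair sign $\varsigma_{k,i}$ at every step. It queries $x$ if the sign is positive and $y$ otherwise. It records $W_{k,i}=2\varsigma_{k,i}(O_{k,i}-y)$. The target is $\mathcal H(x)-\mathcal H(y)$.

The *value* of a batch is the mean of all records of all agents. It is computed on a fixed breadth-first spanning tree. Each agent divides its local mean by $n$, partial sums travel to the root, and the total travels back. This takes at most $2D$ rounds.

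**Algorithm 2** DVMSA

1. Set $y_0=x_0$ and $r_s=2^{-s}r_0$.
2. For $s=0,\dots,S-1$:
   - Compute the value $a$ of an anchor batch at $y_s$.
   - Set $y_{s+1}=\mathrm{Halve}(y_s,r_s)$. Answer a request at $x$ by $y_s+a+v$, where $v$ is the value of a new difference batch at $x$.
3. Every agent outputs $x^{out}=y_S$.

Each epoch reserves time for $N$ difference batches, so the schedule is deterministic.

### 3.2 C-DVMSA

Let $\mathcal Q$ be a compressor. To transmit $v$ in epoch $s$, an agent starts with $\hat v=0$ and repeats the following $\ell_s$ times: send $\mathcal Q[v-\hat v]$ and add it to $\hat v$. This is the repeated compression of [Huang *et al.*, 2022].

Partial sums travel up the tree in this way. The root encodes the total likewise, and its packets are relayed unchanged. All agents, including the root, use the decoded total. Computing one value takes at most $2D\ell_s$ rounds.

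## 4 Main Results

Let $\mathcal F_k$ be generated by the initial states, all pairs $(\xi,w)$ before step $k$, and all random choices of the agents up to and including the choice of the step-$k$ queries.

**Assumption 3.** *$\mathbb E[w_{k,i}\mid\mathcal F_k]=0$ and $\|w_{k,i}\|_c\le\sigma+A\|x_{k,i}-x_*\|_c$.*

**Assumption 4.** *Given $\mathcal F_k$, the state $\xi_{k,i}$ has law $P_i(\xi_{k-1,i},\cdot)$. For some integer $\tau\ge1$ and all $i,k,\xi$, we have $\|P_i^k(\xi,\cdot)-\mu_i\|_{\rm TV}\le2^{-\lfloor k/\tau\rfloor}$.*

These are the noise and mixing conditions of [Wang and Zheng, 2024], with the noise bound centered at $x_*$. One may take $\tau$ to be the largest $1/4$-mixing time.

We call the agents *independent* if, given $\mathcal F_k$, the $n$ pairs $(\xi_{k,i},w_{k,i})$ are independent and the law of each depends only on that agent's own history and queries. Set $\nu=n$ in this case and $\nu=1$ otherwise.

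### 4.1 Finite-Time Convergence Rate of DVMSA

In epoch $s$, define

$$\eta_s=\frac{r_s}{16h},\qquad U_s=2\sigma+7Ar_s,\qquad L_s=\ln(8N+8)+2(S-s),$$

$$b_s(V)=\tau\left\lceil\frac{8000\,\kappa L_s(U_s^2+\tau V^2)}{\nu\tau\eta_s^2}\right\rceil .$$

Anchor batches have length $b_s(U_s)$, and difference batches have length $b_s(2Ar_s)$. The waiting period is $\tau\lceil\log_2\nu\rceil$. Let $S\ge0$ be the largest number of epochs whose schedule fits into $T$ steps.

**Theorem 1.** *Under Assumptions 1–4, for every $T$ and $K$, the common output of DVMSA satisfies*

$$\mathbb E\|x^{out}-x_*\|_c^2\le C\,\frac{\kappa\ln N\,(\tau+N)\,h^2\sigma^2}{\nu T}+Cr_0^2\exp\Big(-\frac{cT}{KDN}\Big)+Cr_0^2\exp\Big(-c\sqrt{T/T_0}\Big), \tag{5}$$

*where $T_0=N\tau\big(\kappa A^2h^2\nu^{-1}\ln N+\ln(2\nu)\big)$. For $\epsilon\le r_0^2$, mean-square error $\epsilon$ is reached with $O(DN\log(2r_0^2/\epsilon))$ communication rounds.*

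**Remark 1 (Comparison with DLMSA).** Even without independence, (5) is linear in $\tau$ and has no logarithm of $T$. The term $K^2/(\delta T)^2$ is replaced by one that decays exponentially. The output is available at every agent.

**Remark 2 (Dependence on the horizon).** Fix any norm on $\mathbb R^d$ and let $\rho\to1$. The leading term and $T_0$ grow as $h^2$ up to logarithms, and the number of rounds grows as $\log h$. In high dimension $N=\lceil h\rceil$, and (5) still replaces $\tau h^3$ by $(\tau+h)h^2\ln N$.

**Remark 3 (Limitations).** DVMSA must know the norm and the constants in the assumptions. Its voting branch takes time exponential in $d$. An implementation polynomial in $d$ and $\log h$ would solve simple stochastic games in polynomial time (see [Chen, Li and Yannakakis, 2024]). For smooth norms such as the Euclidean norm, ordinary SA already has a leading term of order $\tau h^2$, which (5) does not improve.

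### 4.2 Finite-Time Convergence Rate of C-DVMSA

**Assumption 5.** *Each call of $\mathcal Q$ uses fresh randomness, and $\mathbb E\|\mathcal Q[v]-v\|_c^2\le(1-\omega)\|v\|_c^2$ for some $\omega\in(0,1]$ and all $v$.*

**Theorem 2.** *Let Assumptions 1–5 hold, and set $\ell_s=\lceil\omega^{-1}(L_s+2\ln(32DU_s/\eta_s))\rceil$. Then C-DVMSA satisfies (5) with the second term replaced by*

$$Cr_0^2\exp\Big(-c\sqrt{\frac{\omega T}{KDN\Lambda}}\Big),\qquad\Lambda=\ln\big(2Dh(A+\sigma/r_0)\big).$$

**Remark 4 (Dependence on $\omega$).** The corresponding term for the compressed algorithm of [Wang and Zheng, 2024] is $\widetilde O(K^2/(\delta^4\omega^6T^2))$. Here it decays faster than any power of $T$.

### 4.3 Lower Bounds

In both theorems the norm is the sup norm, $\rho\ge1/2$ and $x_0=0$. Every local operator is a $\rho$-contraction, so the instances also belong to the class of [Wang and Zheng, 2024].

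**Theorem 3.** *Let $T\ge\tau+h$. For every algorithm using the observations (2), even with unlimited communication, there is an instance with independent agents that satisfies Assumptions 1, 3 and 4 with $A=1$ and on which*

$$\mathbb E\|x^{out}-x_*\|_\infty^2\ge c\min\Big\{r_0^2,\ \Big(\tau+\min\Big\{h,\frac d{\ln(2d)}\Big\}\Big)\frac{h^2\sigma^2}{nT}\Big\}.$$

**Theorem 4.** *Suppose the graph contains two disjoint sets of $\lceil n/4\rceil$ agents at distance $\Delta$. Consider any randomized protocol with $R\ge1$ rounds and messages of at most $B\ge1$ bits, in which each agent knows its own operator exactly. Let $m=\lceil C\ln(2nBR)\rceil$, assume $d\ge2m$, and let $J$ be the largest even integer at most $\min\{h,d/m\}$. For any designated agent, there is an instance with $\|x_*\|_\infty\le r_0$ on which its output satisfies*

$$\mathbb E\|x^{out}-x_*\|_\infty^2\ge c\,r_0^2\exp\Big(-\frac{CR\ln J}{\Delta J}\Big).$$

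**Remark 5 (Optimality).** For independent agents, Theorem 3 matches the leading term of (5) up to logarithms of $d$ and $h$. With $R=T/K$, Theorem 4 matches the exponent of the second term up to logarithmic factors whenever $\Delta=\Omega(D)$. This holds on paths, rings, grids and complete graphs. Appendix B shows that DVMSA needs only $O(d\log(nU_s/\eta_s))$ bits per message, so it lies within the model of Theorem 4.

## 5 Application to Multi-Task Reinforcement Learning

Let each agent follow a behavior policy in its own Markov decision process. The processes share $d$ state-action pairs and a discount factor $\gamma$, and rewards lie in $[0,1]$. A sample $\xi=(s,a,r,s')$ is one transition. The map $\mathcal H_i(Q,\xi)$ replaces the entry $Q(s,a)$ by $r+\gamma\max_{a'}Q(s',a')$ and keeps all other entries. Put

$$\bar\mu=\min_{s,a}\frac1n\sum_i\mu_i(s,a).$$

**Corollary 1.** *Suppose that Assumption 4 holds and $\bar\mu>0$, and let $Q_*$ solve (1). For sufficiently small $\epsilon$, DVMSA achieves $\mathbb E\|Q^{out}-Q_*\|_\infty^2\le\epsilon$ with*

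$$\widetilde O\Big(\frac{\tau+d}{\nu\bar\mu^2(1-\gamma)^4\epsilon}\Big)\text{ samples per agent and }O\Big(Dd\log\frac2{\bar\mu(1-\gamma)}\,\log\frac2{(1-\gamma)\epsilon}\Big)\text{ rounds.}$$

*Proof.* Each sample map is 1-Lipschitz and preserves $[0,1/(1-\gamma)]^d$. Coordinate $(s,a)$ of $\mathcal H$ has Lipschitz constant at most $1-(1-\gamma)\frac1n\sum_i\mu_i(s,a)$. Apply Theorem 1 with $x_0=0$, $A=1$, $\sigma=r_0=1/(1-\gamma)$ and $h=1/(\bar\mu(1-\gamma))$. ∎

Since $\bar\mu\le1/d$, this application always has $h\ge d/(1-\gamma)$. The corollary treats the operator as a black box. Methods that exploit the tabular structure can do better.

## 6 Conclusion

In the sup norm, both the sample cost and the communication cost of decentralized Markovian SA are governed by $\min\{h,d\}$, up to logarithmic factors. For other norms we obtained upper bounds with $\min\{h,d^2\}$. It remains open whether $d^2$ can be replaced by $d$ in every norm, and how much of the gain is possible with efficient local computation.

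## Appendix A: Proof of Theorem 1

In Appendices A and B we write $\|\cdot\|$ for $\|\cdot\|_c$.

**Lemma 1.** *Every nonempty finite set $P$ of pairs in $B(y,r)$ has a voting point, and every voting point lies in $B(y,2r)$.*

*Proof.* If $x\notin B(y,2r)$, then $f_p(y)\le r<f_p(x)$ for all $p$. This proves the second claim.

*Arbitrary norm.* Suppose there is no voting point, and let $X=B(y,4r)$. For each $x\in X$ there is then a point $u$ such that $f_p(u)<f_p(x)$ with fewer than $|P|/(d+1)$ exceptional pairs. We can take $u\in X$. Indeed, if $x\notin B(y,2r)$, take $u=y$. Otherwise $f_p(u)<f_p(x)\le3r$ for some $p$, which forces $u\in X$.

By continuity, the same $u$ and the same exceptional set work on a neighborhood of $x$. Cover $X$ by finitely many such neighborhoods, with associated points $u_l$, and take a subordinate partition of unity $(\psi_l)$. Brouwer's theorem gives $x\in X$ with $x=\sum_l\psi_l(x)u_l$.

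By Carathéodory's theorem, $x$ is a convex combination of at most $d+1$ points $u_l$ with $\psi_l(x)>0$. Their exceptional sets do not cover $P$. Hence some $p$ satisfies $f_p(u_l)<f_p(x)$ for all of these points, contradicting the convexity of $f_p$.

*Sup norm.* Let $x$ minimize $\sum_pf_p$. Each $f_p$ is a maximum of affine functions with gradients in $\{\pm e_1,\dots,\pm e_d\}$. By optimality, there are probability distributions $\pi_p$ on the gradients active at $x$ such that

$$\sum_p\sum_e\pi_p(e)\,e=0.$$

Thus $e_j$ and $-e_j$ receive equal total weight for every $j$. Given $u$, the gradients with $\langle e,u-x\rangle\ge0$ therefore receive weight at least $|P|/2$. Each pair supplies weight one, so at least $|P|/2$ pairs have such an active gradient. These pairs satisfy $f_p(u)\ge f_p(x)$. ∎

**Lemma 2.** *Whatever estimates it receives, Halve$(y,r)$ makes at most $N$ requests, and its requests and output lie in $B(y,2r)$. If $\|y-x_*\|\le r$ and every estimate has error at most $\eta$, the output is within $r/2$ of $x_*$.*

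*Proof.* In the first branch, the first claim holds by construction. Under the accuracy hypothesis, a step maps an error $e$ to at most $\rho e+\eta$. Since $\rho r+\eta\le r$, all iterates stay in $B(x_*,r)\subset B(y,2r)$. The final error is at most $\rho^Nr+h\eta\le r\exp(-1)+r/16<r/2$.

In the voting branch, a far pair satisfies $f_p(x)>3r/16=3h\eta$ at every $x$. If both of its points survive a request, then

$$f_p(u)\le\rho f_p(x)+3\eta<f_p(x).$$

Since $x$ is a voting point, each request removes at least a fraction $\beta$ of the far pairs. Initially there are fewer than $(33h)^{2d}\le\exp(\beta N)$ of them, so none remains after $N$ requests. Lemma 1 places the requests in $B(y,2r)$.

Under the accuracy hypothesis, choose a net point $z_*$ within $\eta$ of $x_*$. It always survives, because

$$\|u-z_*\|\le\|\mathcal H(x)-x_*\|+2\eta\le\rho\|x-z_*\|+3\eta.$$

The output is therefore within $3r/8+\eta<r/2$ of $x_*$. ∎

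**Lemma 3.** *Condition on the history before the waiting period of a batch in epoch $s$, and suppose $\|y_s-x_*\|\le r_s$. With probability at least $1-4e^{-L_s}$, the value of the batch is within $\eta_s/4$ of its target.*

*Proof.* Drop the index $s$. Every query is within $3r$ of $x_*$, so Assumptions 1 and 3 give $\|O_{k,i}-y\|\le U$. Define

$$\varphi_i(\xi)=\mathcal H_i(y,\xi)-y,\quad V=U\qquad\text{for an anchor batch,}$$

$$\varphi_i(\xi)=\mathcal H_i(x,\xi)-\mathcal H_i(y,\xi),\quad V=2Ar\qquad\text{for a difference batch.}$$

In both cases $\|\varphi_i\|\le V\le U$, the length is $b=b_s(V)$, and the target is $\frac1n\sum_i\mu_i\varphi_i$. Let $\mathcal G_k$ be the history through step $k$ and any round that follows it.

*The martingale part.* The variables $W_{k,i}-\varphi_i(\xi_{k,i})$ have norm at most $3U$ and mean zero given $\mathcal G_{k-1}$. For an anchor batch this is Assumption 3. For a difference batch,

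$$\mathbb E[W_{k,i}\mid\mathcal F_k]=2\varsigma_{k,i}\int\big(\mathcal H_i(x_{k,i},\xi)-y\big)P_i(\xi_{k-1,i},d\xi).$$

Averaging over the fair sign gives $\int\varphi_i(\xi)P_i(\xi_{k-1,i},d\xi)$, as required.

*The Markov part.* Put $\bar\varphi_i=\varphi_i-\mu_i\varphi_i$. Suppose the waiting period starts after step $t$ and the batch occupies steps $t_0+1,\dots,t_0+b$. For $k\ge k'\ge t$, Assumption 4 gives

$$\big\|\mathbb E[\bar\varphi_i(\xi_{k,i})\mid\mathcal G_{k'}]\big\|\le2V\,2^{-\lfloor(k-k')/\tau\rfloor}. \tag{6}$$

Let $Y_i$ be the sum of $\bar\varphi_i(\xi_{k,i})$ over the batch. By (6) and the length of the waiting period, $\|\mathbb E[Y_i\mid\mathcal G_t]\|\le4V\tau/\nu$.

Take the Doob martingale of $Y_i$ along $\mathcal G_t,\mathcal G_{t_0+\tau},\mathcal G_{t_0+2\tau},\dots,\mathcal G_{t_0+b}$. Its $l$-th increment is the conditionally centered version of

$$\mathbb E\Big[\sum_{k=t_0+(l-1)\tau+1}^{t_0+b}\bar\varphi_i(\xi_{k,i})\ \Big|\ \mathcal G_{t_0+l\tau}\Big].$$

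By (6), this vector has norm at most $2V\tau+4V\tau$. There are thus $b/\tau$ increments, each of norm at most $12V\tau$.

*Combining the agents.* In general, average simultaneous increments over the agents. For independent agents, the trajectories are independent given $\mathcal G_t$, so we may instead concatenate their martingales. After division by $nb$, the sums of squared increment bounds for the two parts are at most $9U^2/(\nu b)$ and $144\tau V^2/(\nu b)$.

Apply (3) to each part. With probability at least $1-4e^{-L}$, the error is at most

$$\sqrt{\frac{2\kappa L}{\nu b}}\,(3U+12V\sqrt\tau)+\frac{4V\tau}{\nu b}\le22\sqrt{\frac{\kappa L(U^2+\tau V^2)}{\nu b}}\le\frac\eta4.\qquad∎$$

*Proof of Theorem 1.* Call epoch $s$ *accurate* if each of its values is within $\eta_s/2$ of its target. In an accurate epoch, every estimate has error at most $\eta_s$. If all epochs before $s$ are accurate, Lemma 2 gives $\|y_s-x_*\|\le r_s$. By Lemma 3, the probability that $s$ is the first inaccurate epoch is at most

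$$4(N+1)e^{-L_s}\le e^{-2(S-s)}.$$

In that event Lemma 2 still gives $\|y_S-x_*\|\le r_s+2\sum_{j\ge s}r_j\le5r_s$. Therefore

$$\mathbb E\|y_S-x_*\|^2\le r_S^2\Big(1+25\sum_{j\ge1}(4/e^2)^j\Big)\le31r_S^2. \tag{7}$$

The algorithm uses at most $2D(N+1)S$ rounds, which proves the communication claim.

The schedule with $S\ge1$ epochs lasts

$$T(S)=\sum_{s<S}\Big[(N+1)\big(\tau\lceil\log_2\nu\rceil+2DK\big)+b_s(U_s)+Nb_s(2Ar_s)\Big]$$

steps. The batch lengths satisfy

$$b_s(U_s)+Nb_s(2Ar_s)\le(N+1)\tau+\frac{C\kappa h^2L_s}{\nu}\Big[\frac{(\tau+N)\sigma^2}{r_s^2}+N\tau A^2\Big].$$

Since $N\ge2$, we have $\sum_sL_s/r_s^2\le C\ln N/r_S^2$ and $\sum_sL_s\le CS^2\ln N$. Hence

$$T(S)\le C\Big[\frac{\kappa\ln N\,(\tau+N)h^2\sigma^2}{\nu r_S^2}+KDNS+T_0S^2\Big]. \tag{8}$$

For the chosen $S$ we have $T(S+1)>T$. So one of the three bracketed terms, evaluated at $S+1$, is at least $cT$. In each case $r_{S+1}^2=4^{-(S+1)}r_0^2$ is bounded by the corresponding term of (5). Now apply (7). ∎

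## Appendix B: Proof of Theorem 2

Fix a batch in epoch $s$ with $\|y_s-x_*\|\le r_s$, and condition on the local means. Each has norm at most $2U_s$. By Assumption 5, transmitting $v$ causes root-mean-square error at most $\vartheta\|v\|$, where

$$\vartheta=(1-\omega)^{\ell_s/2}\le\frac{e^{-L_s/2}\eta_s}{32DU_s}.$$

Let the subtree of agent $i$ have $n_i$ agents and height $t_i$. Let $E_i$ be the root-mean-square distance between its decoded message and the exact partial sum. Minkowski's inequality gives

$$E_i\le(1+\vartheta)\sum_{j\text{ child of }i}E_j+2\vartheta U_s\frac{n_i}n .$$

By induction, $E_i\le2U_s\frac{n_i}n\big((1+\vartheta)^{t_i+1}-1\big)$. At the root this is at most $8D\vartheta U_s\le e^{-L_s/2}\eta_s/4$. By Markov's inequality, compression changes the value by more than $\eta_s/4$ with probability at most $e^{-L_s}$.

Thus $s$ is the first inaccurate epoch with probability at most $5(N+1)e^{-L_s}\le e^{-2(S-s)}$, and (7) holds unchanged. Since $\ell_s\le CS\Lambda/\omega$, the term $KDNS$ in (8) becomes $KDNS^2\Lambda/\omega$. The last step of Appendix A now gives the theorem. ∎

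For the bit count in Remark 5, round each partial sum and the total coordinatewise to a multiple of $\eta_s/(2n)$, clipping at magnitude $3U_s$. If all previous epochs are accurate, clipping is inactive and the value changes by at most $\eta_s/4$ in the sup norm. So Theorem 1 remains valid.

## Appendix C: Proof of Theorem 3

Two laws on $\{\pm1\}$ with means in $[-t,t]$, where $t\le1/2$, have $\chi^2$ divergence at most $6t^2$. The same bound holds for their Kullback–Leibler divergence. We prove the two summands of the theorem separately.

**The mixing time.** Let $\mathcal H_i(x,\xi)=\rho x+\frac\sigma2\xi e_1$ with $\xi\in\{\pm1\}$, and let $w=0$. At each step, each chain is redrawn from $\mu$ with probability $1/\tau$ and otherwise stays put. The chains are independent and start from $\mu$. The law $\mu$ has mean $t$ or $-t$, where

$$t=\min\Big\{\frac{2r_0}{h\sigma},\sqrt{\frac\tau{25nT}}\Big\}.$$

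The assumptions hold, and $x_*=\pm\frac12h\sigma te_1$.

Even if all redraws are revealed, the divergence between the two cases is at most $6t^2n(1+T/\tau)\le1/2$. By Pinsker's inequality, in one of the cases the error is at least $h\sigma t/2$ with probability at least $1/4$. This gives the summand $\tau$.

**The dimension and the horizon.** Let $m=\lceil C_1\ln(2d)\rceil$ for a large universal constant $C_1$. If $d<2m$, then $d/\ln(2d)$ is bounded and the first part suffices. Otherwise set

$$J=\min\{\lfloor h\rfloor,\lfloor d/m\rfloor-1\},\qquad M=\lceil nT/J\rceil,\qquad\zeta=\min\Big\{r_0,\frac{h\sigma}{10\sqrt M}\Big\}.$$

*The instance.* Split $x$ into blocks $x^1,\dots,x^{J+1}\in\mathbb R^m$ and unused coordinates. Draw $a_1,\dots,a_{J+1}$ independently and uniformly from $\{\pm1\}^m$. Define

$$G^1(x)=\zeta a_1,\qquad G^{j+1}(x)=\Big(\min_la_{j,l}\,x^j_l\Big)_+a_{j+1},$$

with $G=0$ on the unused coordinates. Give every agent the operator

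$$\mathcal H(x)=\rho\big(x+\operatorname{clip}(G(x)-x)\big),$$

where each coordinate is clipped to $[-\zeta/h,\zeta/h]$.

Each coordinate of $\mathcal H/\rho$ is the median of the corresponding coordinates of $x-\zeta/h$, $G(x)$ and $x+\zeta/h$. All three are 1-Lipschitz, so $\mathcal H$ is a $\rho$-contraction. Substitution shows that its fixed point has blocks $x_*^j=\rho^j\zeta a_j$ and vanishes elsewhere.

The chains are trivial. A query at $x$ returns $\rho x+\frac\sigma2\varepsilon$, where $\varepsilon$ has independent $\pm1$ coordinates and mean $\frac{2\rho}\sigma\operatorname{clip}(G(x)-x)$. These means are bounded by $t=2\zeta/(h\sigma)$, and $6t^2M\le1/4$. Assumption 3 holds.

*A reference experiment.* Regard the algorithm as making $JM\ge nT$ sequential queries, grouped into $J$ slots of length $M$. Let $\mathbb P$ be the joint law of the vectors $a_j$ and the interaction. Let $\mathbb P_0$ be the law obtained by setting $G^{j+1},\dots,G^{J+1}$ to zero during slot $j$, for every $j$. Under $\mathbb P_0$, the first $j$ slots involve only $a_1,\dots,a_j$.

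Say that a query $x$ *opens* block $q$ if $\min_la_{q,l}x_l^q>0$. Under $\mathbb P_0$, a query in slot $j$ opens a given block $q>j$ with probability at most $2^{-m}$.

For $q=j$, compare with the experiment in which $G^j$ is also zero during slot $j$. There the opening probability is at most $2^{-m}$. Up to the query in question, the two experiments differ in the laws of at most $mM$ observed signs. The likelihood ratio therefore has second moment at most $(1+6t^2)^{mM}\le e^{m/4}$. By Cauchy–Schwarz, the opening probability under $\mathbb P_0$ is at most $(2^{-m}e^{m/4})^{1/2}\le e^{-m/5}$.

*Comparison with the true experiment.* In slot $j$, the answer laws under $\mathbb P_0$ and $\mathbb P$ differ only in blocks $q+1$ for which the query opens $q\ge j$. The chain rule gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P)\le JM\cdot Je^{-m/5}\cdot6mt^2\le\tfrac14J^2me^{-m/5}\le\tfrac18,$$

provided $C_1$ is large enough. The total variation distance is thus at most $1/4$.

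Under $\mathbb P_0$, the output is independent of $a_{J+1}$. So under $\mathbb P$, the event $a_{J+1,1}(x^{out})^{J+1}_1\le0$ has probability at least $1/4$. On this event the error is at least $\rho^{J+1}\zeta\ge\zeta/8$, since $J\le h$ and $\rho\ge1/2$.

Finally, $M\le2nT/J$ gives $\zeta^2\ge\min\{r_0^2,Jh^2\sigma^2/(200nT)\}$, and $J\ge c\min\{h,d/\ln(2d)\}$. Some choice of the vectors $a_j$ attains at least the average error. ∎

## Appendix D: Proof of Theorem 4

We first prove the form of the pointer-chasing bound that we need, by the standard information argument.

Let $F_1,F_2,\dots$ be independent uniform maps from $\{0,1\}^m$ to itself. Alice holds those with odd index and Bob those with even index. Fix $p_0$ and put $p_t=F_t(p_{t-1})$.

**Lemma 4.** *Suppose a deterministic protocol has $u$ simultaneous exchanges of fixed-length messages, with $B_0$ bits in total. Any function of its transcript equals $p_{u+1}$ with probability at most $2^{-m}+u\sqrt{(B_0+um)2^{-m}}$.*

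*Proof.* Let $Z_t$ consist of the first $t$ exchanges and $p_0,\dots,p_t$. Fixing $Z_t$ imposes separate constraints on the two inputs, so they are independent given $Z_t$. Let $\epsilon_t$ be the expected total variation distance of the law of $p_{t+1}$ given $Z_t$ from the uniform law. Then $\epsilon_0=0$.

Let $t<u$ and suppose that Alice holds $F_{t+1}$; the other case is symmetric. Let $Y$ be Bob's next message. Write $e(q)$ for the distance from uniform of the law of $F_{t+2}(q)$ given $(Z_t,Y)$.

Given $Z_t$, Alice's next message and $p_{t+1}$ are jointly independent of Bob's input. Hence

$$\epsilon_{t+1}=\mathbb E\,e(p_{t+1})\le\epsilon_t+2^{-m}\sum_q\mathbb E\,e(q).$$

The values $F_{t+2}(q)$ are independent. Their mutual informations with $(Z_t,Y)$ therefore sum to at most its entropy, which is at most $B_0+um$ bits. By the inequalities of Pinsker and Jensen, the last average is at most $\sqrt{(B_0+um)2^{-m}}$. Summing over $t$ bounds $\epsilon_u$, and any guess succeeds with probability at most $2^{-m}+\epsilon_u$. ∎

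*Proof of Theorem 4.* By scaling, assume $r_0=1$. Let $\mathcal V_1,\mathcal V_2$ be the two sets of agents, and let $\pi\ge1/4$ be the fraction of agents in each. Put

$$u=\lceil R/\Delta\rceil+1,\qquad S=\lfloor u/J\rfloor+1,\qquad\theta=e^{-8}/J,$$

$$\chi=\frac{\pi\rho}{\pi\rho+1-\rho},\qquad\lambda=\chi(1-2\theta).$$

Since $1/\chi\le1+8/h$ and $2\le J\le h$, we have $\lambda^J\ge e^{-8}/2\ge\theta$.

*Encoding pointers as digits.* For a word $a=(a_0,\dots,a_{S-1})$ over $\{0,1\}^m$, let $E(a)=\sum_s\theta^sa_s\in\mathbb R^m$. If $a$ and $a'$ first differ at position $s$, then

$$\frac{(1-2\theta)\theta^s}{1-\theta}\le\|E(a)-E(a')\|_\infty\le\frac{\theta^s}{1-\theta}. \tag{9}$$

With the convention $a_{-1}=p_0$, define maps on words by

$$\Phi_1(a)_s=F_{sJ+1}(a_{s-1}),\qquad\Phi_j(a)_s=F_{sJ+j}(a_s)\quad(2\le j\le J).$$

Define maps on finite subsets of $\mathbb R^m$ by

$$G_1(\lambda^JE(a))=\frac\lambda\chi E(\Phi_1(a)),\qquad G_j(\lambda^{j-1}E(a))=\frac{\lambda^j}\chi E(\Phi_j(a))\quad(2\le j\le J).$$

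If two words agree before position $s$, so do their images under $\Phi_j$. Their images under $\Phi_1$ agree at position $s$ as well. By (9), $G_j$ is 1-Lipschitz for $j\ge2$, and $G_1$ has Lipschitz constant at most $\theta/\lambda^J\le1$. Extend each $G_j$ to a 1-Lipschitz map on $\mathbb R^m$ by applying McShane's formula to each coordinate.

*The instance.* Split $x$ into blocks $x^1,\dots,x^J\in\mathbb R^m$ and unused coordinates, and write $x^0=x^J$. Agents in $\mathcal V_1$ own the odd blocks, and agents in $\mathcal V_2$ own the even blocks. Set $\mathcal H_i(x)^j=\rho G_j(x^{j-1})$ if agent $i$ owns block $j$. On all other coordinates, $\mathcal H_i$ multiplies by $\rho$.

Every $\mathcal H_i$ is a $\rho$-contraction. Since $J$ is even, the operators of $\mathcal V_1$ depend only on Alice's maps, and those of $\mathcal V_2$ only on Bob's. Equation (1) reads $x^j=\chi G_j(x^{j-1})$. Its solution is

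$$x_*^j=\lambda^jE\big((p_{sJ+j})_{0\le s<S}\big),$$

and $\|x_*\|_\infty\le\lambda/(1-\theta)\le1$. We have $u+1\le SJ$. By (9), any point at distance less than $\lambda^J\theta^{S-1}/4$ from $x_*$ determines $p_{u+1}$.

*Simulation.* Fix the protocol's random seed and cut the rounds into windows of length $\Delta$. Suppose both players know all messages sent before a window. By induction on $t$, Alice can compute the messages sent in round $t$ of the window by every agent at distance at least $t$ from $\mathcal V_2$. In particular, she can compute all messages of $\mathcal V_1$ in the window. Bob can do the same for $\mathcal V_2$. After exchanging these messages, both can compute all remaining messages of the window.

At the end, one of the players can compute the designated agent's output. That player announces the decoded pointer in one more exchange. The simulation uses $u\le2R$ exchanges and $B_0\le n^2R(B+1)+m$ bits.

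For $m=\lceil C\ln(2nBR)\rceil$ with $C$ large, Lemma 4 bounds the probability of a correct pointer by $1/2$. Averaging over the seed, some choice of the maps $F_t$ therefore gives

$$\mathbb E\|x^{out}-x_*\|_\infty^2\ge\frac{\lambda^{2J}}{32}\,\theta^{2u/J}\ge c\exp\Big(-\frac{CR\ln J}{\Delta J}\Big).$$

The last step uses $u\le R/\Delta+2$ and $\ln(1/\theta)\le13\ln J$. ∎
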